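# A Square-Root Decay Barrier for Smooth States of the Rayleigh Beam System under Event-triggered Controls with a Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast smooth states of a Rayleigh beam can be brought to rest by a boundary moment and a boundary force that are held between updates, whatever rule generates the updates. Smoothness, analyticity and Gevrey regularity refer to powers of the generator. For a regular superlogarithmic rate $\Omega$ and any nonzero analytic state, the energy bound $E(t)\le Ce^{-2\Omega(t)}$ is attainable with a dwell time if and only if $\int_1^\infty\Omega(t)t^{-3/2}dt<\infty$. When the integral converges, a linear full-state law attains this rate with any prescribed dwell time and strongly stabilizes all finite-energy states. When it diverges, making the energy and the control decay at this rate takes $e^{\Omega(t)}$ updates by time $t$, up to polynomial factors, for every nonzero smooth state. Finally, for $\sigma>1$, a smooth state admits decay $\exp(-ct^{1/(1+\sigma)})$ with a dwell time exactly when it is Gevrey of order $\sigma$.

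## 1. Introduction

An event-triggered controller holds its input constant until a triggering rule asks for an update. Its purpose is to obtain good decay from few transmissions. Such controllers have been designed for hyperbolic systems (Espitia et al., 2016), parabolic equations (Selivanov and Fridman, 2016), wave equations (Koudohode et al., 2022; Baudouin et al., 2023) and abstract linear systems (Wakaiki and Sano, 2020; Baudouin and Ervedoza, 2025). For conservative systems the usual guarantee is the absence of Zeno behavior. A channel of limited capacity needs more, for instance a *dwell time*, that is, a positive lower bound on all inter-event times.

Among flexible structures, Wang et al. (2026) recently considered the Rayleigh beam system
$$w_{tt}+w_{xxxx}-w_{xxtt}=0,\qquad 0<x<1,\quad t>0,\tag{1}$$
with the boundary conditions
$$w(0,t)=w_x(0,t)=0,\quad w_{xx}(1,t)=U_1(t),\quad w_{xtt}(1,t)-w_{xxx}(1,t)=U_2(t).\tag{2}$$
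They sample the two collocated velocity feedbacks and give conditions for exponential decay. They do not estimate the number of updates. This leads to the question studied here: which decay rates can be reached when updates must be rare, and what does faster decay cost?

With continuous-time inputs, Rayleigh beams can be stabilized exponentially and controlled exactly from the boundary (Rao, 1996; Özer and Hansen, 2011). For held inputs, the closest results known to us are the following.

- With finitely many inputs, exponential stabilization of the whole state space by periodic sampled-data feedback requires a finite-dimensional unstable part (Rebarber and Townley, 1998; Logemann et al., 2005).
- Polynomial stability survives fast sampling for a class of Riesz-spectral systems with bounded input operators and no imaginary eigenvalues (Wakaiki, 2022).
- Baloul et al. (2026) obtain dwell times when the sampled dynamics is bounded, and note that this does not cover damped wave equations. They also give an anti-damped system for which no rule yields both a uniform dwell time and bounded trajectories.

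These results do not identify the best decay of an individual state. For states of (1)–(2) that are analytic vectors of the generator, we show that the limit with a dwell time lies at $e^{-\sqrt t}$, and we locate it by an integral test. Beyond this limit, if the control is to decay along with the energy, every nonzero smooth vector needs superpolynomially many updates, even with both actuators. Below the limit, the attainable stretched-exponential rates of a smooth vector are determined by its Gevrey order.

Section 2 states the results, and Section 3 proves them. Section 4 gives examples, including the closed loop of Wang et al. (2026). Section 5 concludes.

## 2. Main results

We write $\|\cdot\|$ for the norm of the Hilbert space at hand, and $C,c$ for positive constants that may change from line to line. Let
$$V=\{v\in H^1(0,1):v(0)=0\},\qquad W=\{v\in H^2(0,1):v(0)=v'(0)=0\},$$
and $\langle u,v\rangle=\int_0^1(uv+u'v')\,dx$. The state is $X=(w,w_t)\in\mathcal H=W\times V$, with initial value $X_0$ and energy
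$$E(t)=\frac12\int_0^1\big(w_t^2+w_{xt}^2+w_{xx}^2\big)\,dx .$$
Solutions are understood in the weak sense:
$$\frac{d}{dt}\langle w_t,v\rangle+\int_0^1w_{xx}v''\,dx=U_1v'(1)+U_2v(1),\qquad v\in W.\tag{3}$$

Let $\mathcal A$ be the skew-adjoint generator of the uncontrolled system. A state is *smooth* if it belongs to $D(\mathcal A^\infty)$; this includes compatibility conditions of all orders. It belongs to the *Gevrey class* $G^\sigma$, $\sigma\ge1$, if $\|\mathcal A^mX_0\|\le C^{m+1}(m!)^\sigma$ for all $m$. The class $G^1$ of *analytic* states contains all finite sums of modes and is dense in $\mathcal H$.

A *held control* is a real piecewise constant function $U=(U_1,U_2)$ with a finite number $N(t)$ of jump instants in each interval $(0,t]$. It has *dwell time* $\tau>0$ if it is constant on intervals $[t_k,t_{k+1})$ with $t_0=0$ and $t_{k+1}-t_k\ge\tau$. We assume nothing about how the instants and values are chosen. Thus every Zeno-free event-triggered controller with zero-order hold is covered.

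A *rate* is a nondecreasing Lipschitz function $\Omega:[0,\infty)\to[0,\infty)$ such that $\Omega(t)/\log t\to\infty$ and $s\mapsto\Omega(e^s)$ is convex for large $s$. Only large times matter, so we regard $ct^\gamma$, $0<\gamma\le1$, as a rate. The control *steers $X_0$ at rate $\Omega$* if
$$E(t)+\int_t^{t+1}|U(s)|^2ds\le Ce^{-2\Omega(t)},\qquad t\ge0,\tag{4}$$
where $C$ may depend on $X_0$ and $U$. If $U$ has a dwell time, the bound on $E$ alone implies (4), by Lemma 3.2 below. Put
$$I(\Omega)=\int_1^\infty\frac{\Omega(t)}{t^{3/2}}\,dt .$$

**Theorem 1.** *Let $\Omega$ be a rate with $I(\Omega)<\infty$, and let $\tau>0$. There is a linear map from $\mathcal H$ to held controls $(U_1,0)$, all with the same periodic update schedule of dwell time $\tau$, such that:*

*(i) for every $X_0\in\mathcal H$, $E(t)\to0$ and $E(t)\le CE(0)$, with $C$ independent of $X_0$;*

*(ii) every $X_0\in G^1$ is steered at rate $\Omega$.*

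**Theorem 2.** *Let $\Omega$ be a rate with $I(\Omega)=\infty$, and let a held control $(U_1,U_2)$ steer $X_0$ at rate $\Omega$. Assume one of the following:*

*(a) $X_0\in D(\mathcal A^\infty)$ and $X_0\ne0$;*

*(b) $X_0\in\mathcal H\cap C^\infty[0,1]^2$ and $U$ jumps at some non-integer instant.*

*Then there is $m$ such that*
$$N(t)\ge t^{-m}e^{\Omega(t)}\quad\text{for all large }t.\tag{5}$$
*Conversely, every $X_0\in D(\mathcal A)$ is steered at rate $\Omega$ by a held control $(U_1,0)$ with $N(t)\le C(1+t)^4e^{\Omega(t)}$.*

A dwell time gives $N(t)\le t/\tau$, which is incompatible with (5). Hence the two theorems give the threshold.

**Corollary.** *Let $\Omega$ be a rate, $\tau>0$ and $0\neq X_0\in G^1$. A held control with dwell time $\tau$ and $E(t)\le Ce^{-2\Omega(t)}$ exists if and only if $I(\Omega)<\infty$.*

**Theorem 3.** *Let $\sigma>1$, $\gamma=1/(1+\sigma)$, $\tau>0$ and $X_0\in D(\mathcal A^\infty)$. The following are equivalent:*

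*(i) $X_0\in G^\sigma$;*

*(ii) for some $c>0$, a held control $(U_1,0)$ with dwell time $\tau$ gives $E(t)\le Ce^{-ct^\gamma}$;*

*(iii) for some $c>0$, a held control $(U_1,U_2)$ with polynomially bounded $N(t)$ steers $X_0$ at rate $ct^\gamma$.*

**Remark 1.** Theorem 2 needs some restriction on the state. Running the beam backward from rest under finitely many steps produces a state that can be stopped in finite time. Such states are exceptional. If $I(\Omega)=\infty$, the states steerable at rate $\Omega$ with polynomially many updates form a linear subspace that meets $D(\mathcal A^\infty)$ only at $0$. Adding any nonzero multiple of one mode therefore destroys the property.

**Remark 2.** The law in Theorem 1 uses the full state. Since it is linear and its schedule is periodic, it can be run in closed loop. At the start of each period, one compares the measured state with its prediction and adds the control associated with the difference. No robustness to model errors is claimed.

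## 3. Proof of main results

We use the moment method (Fattorini and Russell, 1971) and two classical results. Write $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$.

*Ingham's theorem* (Ingham, 1936). Let $\Xi\subset\mathbb R$ be separated, that is, its distinct points are at distance at least $c>0$. For each bounded interval $J$, the map $f\mapsto\hat f|_\Xi$ is bounded from $L^2(J)$ to $\ell^2(\Xi)$. If $J$ is long enough, it has a bounded linear right inverse.

*The Salinas–Korenblum theorem* (Rodríguez-Salinas, 1955; Korenblum, 1965; see also Carleson, 1952). Let $f$ be holomorphic in a disc, with $|f^{(m)}|\le B_m$ there for all $m\ge0$. Suppose that $f$ and all its derivatives vanish at one boundary point. If $\int_1^\infty t^{-3/2}\log\sup_m(t^m/B_m)\,dt=\infty$, then $f=0$.

We first establish seven lemmas. Lemmas 3.1 and 3.2 give the modal form of the problem, Lemmas 3.3 and 3.4 give the obstruction, and Lemmas 3.5–3.7 construct the controls.

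Let $\Lambda=-\Lambda$ be the set of real $\omega$ for which $\int\phi''v''=\omega^2\langle\phi,v\rangle$, $v\in W$, has a solution $0\neq\phi\in W$. Let $\nu_\omega$ be a point of $\pi/2+\pi\mathbb Z$ nearest to $\omega$, and set
$$\delta_\omega=\nu_\omega-\omega,\qquad \Lambda_\pm=\{\omega\in\Lambda:\sin\nu_\omega=\pm1\}.$$
"Large $\omega$" will always mean large $|\omega|$.

**Lemma 3.1.** *(i) Each $\omega\in\Lambda$ has a unique eigenfunction $\phi_\omega$ with $\phi_\omega'(1)=1$. Moreover $r_\omega:=\phi_\omega(1)=O(1/|\omega|)$ and $\langle\phi_\omega,\phi_\omega\rangle\to1/2$.*

*(ii) Up to finite sets, $\omega\mapsto\nu_\omega$ is a bijection onto $\pi/2+\pi\mathbb Z$. For large $\omega\in\Lambda_\pm$ we have $\delta_\omega=\delta_\pm(1/\omega)$, with $\delta_\pm$ holomorphic near $0$, and*
$$\frac{\kappa}{\delta_\omega}=\nu_\omega\pm\kappa_1+O(1/|\omega|),\qquad \kappa=\frac12+\tanh1,\quad \kappa_1=\frac2{\kappa\cosh1}<\frac\pi2.\tag{6}$$

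*(iii) $\delta_\omega\ne0$ for every $\omega\in\Lambda$.*

**Proof.** Put
$$\epsilon=1/\omega,\qquad q=\Big(\frac2{1+\sqrt{1+4\epsilon^2}}\Big)^{1/2},\qquad p=\omega/q,$$
so that $p^2-q^2=p^2q^2=\omega^2$. An eigenfunction solves $\phi''''+\omega^2\phi''-\omega^2\phi=0$ with $\phi''(1)=0$ and $\phi'''(1)+\omega^2\phi'(1)=0$. With $s=1-x$, this gives
$$(p^2+q^2)\phi=\phi(1)(p^2\cosh qs+q^2\cos ps)-\phi'(1)(q\sinh qs+p\sin ps).\tag{7}$$
The condition $\phi(0)=0$ reads $\phi(1)=r\phi'(1)$, where
$$r=\frac{q\sinh q+p\sin p}{p^2\cosh q+q^2\cos p}.\tag{8}$$
The denominator is positive. Hence $\phi'(1)\ne0$ and the eigenspace is a line. With $\phi'(1)=1$, formula (7) gives $\phi=O(1/|p|)$ and $\phi'=\cos ps+O(1/|p|)$. This proves (i).

After substitution of (8), the condition $\phi'(0)=0$ becomes
$$\Delta:=2+(\omega^2+2)\cosh q\cos p-\omega\sinh q\sin p=0.\tag{9}$$
Equivalently $\cos(\omega+f)=-g$, where
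$$f=p-\omega+\arctan\frac{\epsilon\tanh q}{1+2\epsilon^2}=\kappa\epsilon+O(\epsilon^3),$$
$$g=\frac{2\epsilon^2}{\sqrt{(1+2\epsilon^2)^2\cosh^2q+\epsilon^2\sinh^2q}}=\frac{2\epsilon^2}{\cosh1}+O(\epsilon^4).$$
Both functions are holomorphic near $\epsilon=0$. So the large roots are the solutions of $\omega+f\mp\arcsin g=\nu$ with $\sin\nu=\pm1$, and there is exactly one for each large $\nu$. This gives (ii) with $\delta_\pm=f\mp\arcsin g$. Note that $\kappa\cosh1>3/2$.

For (iii), let $\omega\ge\pi/2$ and $\cos\omega=0$. Then $0.84<q<1$, and $d=p-\omega=q^3/((1+q)\omega)$ satisfies $0.32/\omega<d<1/3$. Hence
$$|\Delta-2|=(\omega^2+2)\cosh q\sin d+\omega\sinh q\cos d>2\sqrt2\,(0.32)(0.98)+(1.57)(0.84)(0.94)>2,$$
so $\omega\notin\Lambda$. $\square$

In particular $\Lambda\cup\{0\}$ is separated. The coordinates $y_\omega=\langle w_t+i\omega w,\phi_\omega\rangle$ satisfy
$$\dot y_\omega=i\omega y_\omega+U_1+r_\omega U_2,\qquad y_{-\omega}=\overline{y_\omega},\qquad E\asymp\sum_{\omega\in\Lambda}|y_\omega|^2.\tag{10}$$
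By Ingham's theorem, each $U\in L^2_{\rm loc}$ gives a unique solution $X\in C([0,\infty);\mathcal H)$. Smooth states are those with rapidly decreasing coordinates. Also, $X_0\in G^\sigma$ if and only if $|y_\omega(0)|\le Ce^{-\rho|\omega|^{1/\sigma}}$ for some $\rho>0$.

**Lemma 3.2.** *Let $\Omega$ be a rate and $\Omega_1(t)=\Omega(t)+2\log(1+t)$.*

*(i) If (4) holds, then $\hat U_1(\omega)+r_\omega\hat U_2(\omega)=-y_\omega(0)$ on $\Lambda$.*

*(ii) Suppose that a complex function $u$ satisfies $\hat u(\omega)=-y_\omega(0)$ on $\Lambda$ and $\|u\|_{L^2(t,t+1)}\le Ce^{-\Omega_1(t)}$. Then $(\operatorname{Re}u,0)$ steers $X_0$ at rate $\Omega$.*

*(iii) If $U$ has a dwell time and $E(t)\le Ce^{-2\Omega(t)}$, then (4) holds.*

**Proof.** Integrating (10) gives (i). In (ii), the symmetry in (10) shows that $U_1=\operatorname{Re}u$ has the same transform as $u$ on $\Lambda$. Thus $y_\omega(t)=-\int_t^\infty e^{i\omega(t-s)}U_1(s)ds$, and Ingham's theorem gives
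$$\|y(t)\|\le C\sum_{k\ge0}\|u\|_{L^2(t+k,t+k+1)}\le Ce^{-\Omega(t)}.$$
For (iii), take $v$ in (3) with $(v'(1),v(1))=(1,0)$ or $(0,1)$. Integrate over an interval of length $\tau$ that contains $t$ and on which $U$ is constant. This gives $|U(t)|^2\le C\sup_{|s-t|\le\tau}E(s)$, and (4) follows because $\Omega$ is Lipschitz. $\square$

We now turn to the obstruction. For small complex $\epsilon$, define the holomorphic functions
$$z=-ie^{i\delta_+(\epsilon)},\qquad Y=e^{i(p-\omega)}/z,\qquad \eta=\frac{\epsilon}{1+\epsilon\delta_+(\epsilon)}.\tag{11}$$
At large $\omega\in\Lambda_+$ they equal $e^{-i\omega}$, $e^{ip}$ and $1/\nu_\omega$, respectively. In (8) and (9), replace $\cos p$ by $(Y+Y^{-1})/2$ and $\sin p$ by $(Y-Y^{-1})/(2i)$. Then $r$ is holomorphic at $\epsilon=0$, and (9) holds for all small $\epsilon\neq0$ by the identity theorem. Since $\kappa\ne0$, each of $\epsilon$, $\eta$ and $z+i$ is a local coordinate. So $r=R(z)$, with $R$ holomorphic near $-i$.

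For a control satisfying (4), define the $L^2(0,1)$-valued functions
$$P_j(z)=\sum_{k\ge0}U_j(k+\cdot)\,z^k\quad(j=1,2),\qquad F=P_1+RP_2 .$$
Let $A_m=\sup_{t\ge1}t^{m+2}e^{-\Omega(t)}$. Then $\|P_j^{(m)}\|\le CA_m$ on the closed unit disc. The sequence $A_m$ is log-convex, so $A_lA_{m-l}\le A_0A_m$. Also $m!\le C^{m+1}A_m$, since $\Omega$ is Lipschitz. Leibniz's rule therefore gives
$$\|F^{(m)}(z)\|\le C^{m+1}A_m\qquad\text{for }|z|\le1,\ z\text{ near }-i.\tag{12}$$

**Lemma 3.3.** *Let $\Omega$ be any rate. Let a held control satisfy (4), and suppose that (5) fails for every $m$.*

*(i) If $X_0\in C^\infty[0,1]^2$, then each $F^{(m)}(-i)$, $m\ge0$, is a constant function on $(0,1)$.*

*(ii) If $X_0\in D(\mathcal A^\infty)$, then each $F^{(m)}(-i)$ is zero.*

**Proof.** In both cases $y_\omega(0)$ has an asymptotic expansion in integer powers of $\eta$ along $\Lambda_+$. In case (ii) the expansion is zero. In case (i) it follows from (7) by repeated integration by parts in the oscillating terms, because $q$, $1/p$, $r$ and $Y^{\pm1}$ are holomorphic in $\eta$.

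The functions $e^{i\nu s}$, $\nu\in\pi/2+2\pi\mathbb Z$, form an orthonormal basis of $L^2(0,1)$. Denote the coefficients of $f$ by $c_\nu(f)$. If $f$ is a polynomial, then $c_\nu(f)$ is a polynomial in $\eta=1/\nu$. In particular $c_\nu(1)=(1-i)\eta$. By Lemma 3.2(i), for large $\omega\in\Lambda_+$ and $\nu=\nu_\omega$,
$$-y_\omega(0)=c_\nu\big(e^{i\delta_\omega s}F(z)\big).\tag{13}$$
Let $F_m$ and $\tilde F_m$ be the Taylor coefficients of $F$ and $e^{i\delta_+s}F$ in the real variable $\eta$. Then $\tilde F_m-F_m$ is a combination of $F_0,\dots,F_{m-1}$ whose coefficients are polynomials in $s$. We prove by induction that each $F_m$ is constant. Assume this for all smaller indices.

*Step 1: $F_m\in H^1(0,1)$.* Expand (13) up to order $m+1$ and divide by $\eta^m$. This gives
$$c_\nu(F_m)=\Pi(\eta)-\eta\,c_\nu(\tilde F_{m+1})+O(\eta^2)$$
for a Laurent polynomial $\Pi$. Since $c_\nu(F_m)\to0$, we have $\Pi(\eta)=b\,c_\nu(1)+O(\eta^2)$ for some number $b$. Hence $\nu c_\nu(F_m-b)$ is square summable, and $F_m\in H^1$.

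*Step 2: $F_m'=0$.* We use the classical saturation argument for step functions (see DeVore, 1998). The function $F_m$ is a sum of the functions $U_j(k+\cdot)$ with scalar coefficients $O((1+k)^m)$. Let $f_K$ be the partial sum over $k<K$. It is a step function with at most $N(K)$ jumps. By the definition of a rate, $t^{m+2}e^{-\Omega(t)}$ is eventually decreasing, so
$$\|F_m-f_K\|\le CK^{m+1}e^{-\Omega(K)} .$$
Put $n=N(K)+K$. Since (5) fails for every exponent and $\Omega$ is Lipschitz, $n\|F_m-f_K\|\to0$ along a sequence of integers $K\to\infty$.

Fix $\theta\in(0,1)$. The difference quotients of $F_m$ with step $\theta/n$ converge to $F_m'$ in $L^2$. Outside a set of measure at most $\theta$ they coincide with those of $F_m-f_K$, which tend to $0$ in $L^2$ along our sequence. Thus $\|F_m'\|_{L^1}\le\sqrt\theta\,\|F_m'\|$. Letting $\theta\to0$ completes the induction.

Each $F^{(m)}(-i)$ is a linear combination of $F_0,\dots,F_m$, which proves (i). In case (ii), suppose that $F_m$ is the first nonzero coefficient. Then (13) gives $-y_\omega(0)=\eta^{m+1}\big((1-i)F_m+o(1)\big)$, contrary to rapid decrease. $\square$

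The next lemma shows that the two actuators cannot cancel each other.

**Lemma 3.4.** *Let $f_1,f_2$ be holomorphic in the unit disc. If $f_1+Rf_2=0$ in a small disc internally tangent to the unit circle at $-i$, then $f_1=f_2=0$.*

**Proof.** We continue the relation along the path
$$q\in(1,\infty),\qquad \lambda=\frac{q^2}{\sqrt{q^2-1}}\ge2,\qquad \omega=-i\lambda,\qquad p=-i\lambda/q .$$
For $q$ near $1$ this corresponds to $\epsilon=i/\lambda$ in (11). There $z=-i(1-\kappa/\lambda+O(\lambda^{-2}))$ lies in the small disc. Equation (9) becomes
$$a_-Y^2-4Y+a_+=0,\qquad a_\pm=(\lambda^2-2)\cosh q\pm\lambda\sinh q .$$
Here $a_+>a_->0$, and
$$a_+a_--4=D^2,\qquad D=\frac{q^2-2}{\sqrt{q^2-1}}\sqrt{\lambda^2\cosh^2q-\sinh^2q}.$$
Both roots $(2\pm iD)/a_-$ are real-analytic on $(1,\infty)$. So $Y$ continues along the whole path, with $|Y|^2=a_+/a_->1$. Consequently $z=e^{\lambda/q-\lambda}/Y$ stays in the unit disc. By (8) and analyticity in $q$,
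$$\Big(p^2\cosh q+q^2\frac{Y+Y^{-1}}2\Big)f_1(z)+\Big(q\sinh q+p\frac{Y-Y^{-1}}{2i}\Big)f_2(z)=0$$
for all $q>1$.

As $q\to\infty$, we have $p^2\to-1$, $|Y|\to1$ and $|z|\asymp e^{-q}$. Dividing by $\cosh q$, we get
$$f_1(z)=q\,(1+o(1))f_2(z).$$
If one of the two functions vanishes identically, so does the other. Otherwise $|f_1/f_2|\asymp|z|^n\asymp e^{-nq}$ for some integer $n$, which contradicts $f_1/f_2\sim q$. $\square$

We now construct the controls. From here on, $z$ is a free variable in the closed unit disc. We identify it with a point $\xi$ of the closed upper half-plane by
$$z=\frac{i-\xi}{i+\xi},$$
so that $z=-1$ corresponds to $\xi=\infty$. For complex $\xi$, put $\xi^-=\max(0,-\operatorname{Im}\xi)$.

**Lemma 3.5.** *Let $a>0$ and let $\varphi\ge0$ be nondecreasing. Let $G$ be entire in $\xi$, with Taylor series $\sum g_kz^k$. If*
$$|G(\xi)|\le K\exp\big(a\xi^--\varphi(|\xi|)\big)\quad\text{on }\mathbb C,\tag{14}$$
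*then $|g_k|\le CK\exp\big(-\varphi(\sqrt{k/(2a)})\big)$, with $C$ depending only on $a$ and $\varphi$. If instead $G-\psi$ satisfies (14) for large $|\xi|$, with $\psi$ holomorphic at $\infty$, the same decay holds with some constant.*

**Proof.** We have
$$g_k=\frac1\pi\int_{\mathbb R}G(\xi)\Big(\frac{i+\xi}{i-\xi}\Big)^k\frac{d\xi}{1+\xi^2}.$$
This gives the estimate for $k<8a$. For $k\ge 8a$, put $\varrho=\sqrt{k/(2a)}\ge2$. The integrand is holomorphic in the lower half-plane, so we may replace $[-\varrho,\varrho]$ by the lower semicircle. On that semicircle,
$$\Big|\frac{i+\xi}{i-\xi}\Big|^k=\Big(1-\frac{4\xi^-}{|i-\xi|^2}\Big)^{k/2}\le e^{-k\xi^-/(2\varrho^2)}=e^{-a\xi^-}.$$
Since $|\xi|\ge\varrho$ on the whole contour, the first claim follows. For large $k$, the integral with $\psi$ in place of $G$ over this contour is zero, as one sees by closing it in the lower half-plane. This gives the second claim. $\square$

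**Lemma 3.6.** *For each $\tau>0$ there is a periodic set $\mathcal S_0\subset[0,\infty)$, containing $0$ and with gaps at least $\tau$, that has the following property. For every rate $\Omega$ with $I(\Omega)<\infty$, there are complex step functions $u_\omega$, $\omega\in\Lambda$, with jumps in $\mathcal S_0$, such that*
$$\hat u_\omega(\omega)=1,\qquad \hat u_\omega=0\ \text{ on }\Lambda\setminus\{\omega\},\qquad |u_\omega(t)|\le C_\rho e^{\rho|\omega|}e^{-\Omega_1(t)}\ \text{ for every }\rho>0 .$$

**Proof.** *Step 1: the schedule.* Fix an integer $\ell\ge\tau$ with $\ell\equiv2\pmod4$. Fix $\ell_1\ge2\ell$ such that the numbers $e^{-i\omega\ell_1}$, $\omega\in\Lambda\cup\{0\}$, are distinct; this excludes only countably many values. Let $h$ be twice a large prime, so that $\gcd(h,\ell)=2$. Put
$$z_\omega=e^{-i\omega h}=-e^{ih\delta_\omega},\qquad \zeta_\omega=e^{-i\omega\ell}=-e^{i\ell\delta_\omega}.$$
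Call $\omega$ *resonant* if $z_\omega=-1$. A resonant frequency has $\zeta_\omega\ne-1$. Indeed, otherwise $2\delta_\omega\in2\pi\mathbb Z$, whereas $0<|\delta_\omega|\le\pi/2$.

Let $\mu$ be the largest number of frequencies that share one value $z_\omega$. There are $O(\sqrt h)$ frequencies with $|\omega|\le\sqrt h$. For the others, (6) shows that the numbers $h\delta_\omega$ are distinct and of size $O(\sqrt h)$. Hence $\mu=O(\sqrt h)$, and we can fix $h$ with $(\mu+2)\ell_1\le h/4$. Let $\mathcal S_0$ consist of the points
$$l\ell_1,\quad l\ell_1+\ell\quad(0\le l\le\mu),\qquad h/4+l\ell\quad(0\le l\le\mu+1),$$
and their translates by positive multiples of $h$. The listed points lie in $[0,h/2-\ell]$, and all gaps are at least $\ell$.

For $v$ supported in $[0,h)$ and $G=\sum g_kz^k$, write $[v,G]=\sum_kg_kv(\cdot-kh)$. Its transform at $\omega$ is $\hat v(\omega)G(z_\omega)$.

For each $\omega$ we need a step function $v_\omega$ whose transform is $1$ at $\omega$ and $0$ at the other frequencies $\omega'$ with $z_{\omega'}=z_\omega$. Lagrange interpolation in the variable $e^{-i\omega'\ell_1}$ gives one with jumps at $0,\ell_1,\dots,\mu\ell_1$. For large $\omega$ there is no other such frequency, and we take instead $v_\omega=v_*/\hat v_*(\omega)$, where
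$$\hat v_*(\omega)=e^{-i\omega h/4}\,\frac{1-e^{-i\omega\ell}}{i\omega}\prod_{\omega'\ \rm resonant}\big(e^{-i\omega\ell}-\zeta_{\omega'}\big).$$
The step function $v_*$ has its jumps in $\mathcal S_0$. Its transform vanishes at the resonant frequencies, and $|\hat v_*(\omega)|\asymp1/|\omega|$ for large $\omega\in\Lambda$.

*Step 2: nonresonant frequencies.* Here $z_\omega$ corresponds to $\xi_\omega=-\cot(h\delta_\omega/2)$. By (6), these points form a separated set $\Xi$, and $|\xi_\omega+i|\asymp|\omega|$. Ingham's theorem gives $a>1$ and functions
$$\Phi_\omega(\xi)=\int_0^{a-1}e^{i\xi s}f_\omega(s)\,ds,\qquad\|f_\omega\|\le C,$$
that equal $1$ at $\xi_\omega$ and $0$ on the rest of $\Xi$.

Put $\varphi(s)=\Omega_1(2ahs^2)$. The condition $I(\Omega)<\infty$ means that $\int_1^\infty\varphi(s)s^{-2}ds<\infty$. In particular $\varphi(s)=o(s)$. Following Ingham (1934), we construct an entire function $M$ with $M(0)=1$ and
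$$|M(\xi)|\le C(1+|\xi|)^{-2}\exp\big(\xi^--\varphi(2|\xi|)\big).\tag{15}$$
Take
$$M(\xi)=\prod_{j\ge j_0}\Big(\frac{e^{ib_j\xi}-1}{ib_j\xi}\Big)^{n_j},\qquad b_j=2^{1-j}e,\quad n_j=\lceil\varphi(2^{j+2})\rceil+2j,$$
with $j_0$ so large that $\sum n_jb_j\le1$. Each fraction has modulus at most $e^{b_j\xi^-}\min(1,2/(b_j|\xi|))$. For $2^j\le|\xi|<2^{j+1}$, the $j$th factor supplies the decay in (15).

Now set
$$G_\omega=\frac{\xi+i}{\xi_\omega+i}\,\Phi_\omega(\xi)M(\xi-\xi_\omega),\qquad u_\omega=[v_\omega,G_\omega].\tag{16}$$
Since $\varphi(|\xi|)\le\varphi(2|\xi-\xi_\omega|)+\varphi(2|\xi_\omega|)$, the function $G_\omega$ satisfies (14) with $K=Ce^{\varphi(2|\xi_\omega|)}$. Lemma 3.5 yields
$$|u_\omega(t)|\le C|\omega|\,e^{\varphi(2|\xi_\omega|)}e^{-\Omega_1(t)},\tag{17}$$
which implies the required bound. The function $G_\omega$ equals $1$ at $z_\omega$ and vanishes at $-1$ and at every $z_{\omega'}\neq z_\omega$. Hence $\hat u_\omega$ has the required values.

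*Step 3: resonant frequencies.* The function $\psi=-(-z)^{\ell/h}$, with the principal branch, is holomorphic for $|\xi|>1$, including $\infty$. It equals $\zeta_{\omega'}$ at $\xi_{\omega'}$ for large $\omega'$. Choose a circle $|\xi|=\varrho>1$ on which $M$ has no zero. Near it, split the Laurent series as $\psi/M=f_++f_-$, where $f_+$ is holomorphic inside and $f_-$ is holomorphic and bounded outside. Then
$$H=Mf_+=\psi-Mf_-$$
defines an entire function of $\xi$. The second part of Lemma 3.5 applies to it, and $H=-1$ at $z=-1$.

For resonant $\omega$, let $\tilde u=v_\omega(\cdot-\ell)-[v_\omega,H]$. This function is $O(e^{-\Omega_1(t)})$ and has its jumps in $\mathcal S_0$. Its transform at $\omega'$ is
$$d_{\omega'}=\hat v_\omega(\omega')\big(\zeta_{\omega'}-H(z_{\omega'})\big).$$
Thus $d_\omega=\zeta_\omega+1\ne0$, and $d$ vanishes at the other resonant frequencies. By (15), $d_{\omega'}=O\big(|\omega'|^{-3}e^{-\varphi(2|\xi_{\omega'}|)}\big)$ for large $\omega'$. In view of (17), the function
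$$u_\omega=d_\omega^{-1}\Big(\tilde u-\sum_{\omega'\ \rm nonresonant}d_{\omega'}u_{\omega'}\Big)$$
has the required properties. There are at most $\mu$ resonant frequencies, so the constants are uniform. $\square$

The sharp Gevrey exponent requires a further construction, on a nonperiodic schedule.

**Lemma 3.7.** *Let $0<\alpha<1$, $\gamma=\alpha/(1+\alpha)$ and $\rho>0$. There are a set $\mathcal S\supset\mathcal S_0$ with gaps at least $\tau$ and constants $C,c>0$ with the following property. For every large $\omega\in\Lambda$ there is a complex step function $u^\omega$ with jumps in $\mathcal S$ such that $\hat u^\omega(\omega)=1$ and*
$$\sum_{\omega'\in\Lambda\setminus\{\omega\}}|\hat u^\omega(\omega')|e^{\rho|\omega'|^\alpha}\le\tfrac12e^{\rho|\omega|^\alpha},\qquad |u^\omega(t)|\le Ce^{\rho|\omega|^\alpha}e^{-ct^\gamma}.\tag{18}$$

**Proof.** Keep $h$ and $\ell$ from Lemma 3.6, and fix an integer $B\ge6/\alpha$. For $j,k\ge0$, put
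$$L_j=2^{Bj},\qquad h_j=2^{j+1}hL_j,\qquad t_{j,k}=2^j(2k+1)h+h/2+2\{k/L_j\},$$
where $\{\cdot\}$ is the fractional part. Then $t_{j,k+L_j}=t_{j,k}+h_j$, and each period of $\mathcal S_0$ contains at most one of the points $t_{j,k}$. Adding all $t_{j,k}$ and $t_{j,k}+\ell$ to $\mathcal S_0$ gives a set $\mathcal S$ with gaps at least $\ell$.

Fix $\alpha'\in(\alpha,1)$ and put $\theta=\alpha/\alpha'$. Fix $\theta_1\in(\theta,1)$ and $x_0\in(0,1)$ with $\theta_1+x_0^\alpha<1$. Fix also $0\le\chi\in C_c^\infty(0,1)$ with integral $1$.

Given a large $\omega$, choose $j$ with $L_j\le|\omega|^{1-2\alpha/3}<L_{j+1}$. Then $h_j\le|\omega|^{1-\alpha/2}$. Put $T=|\omega|^{1+\alpha}$ and
$$\Sigma(\omega')=\frac{h_j}{L_jT}\sum_{k\ge0}\chi(t_{j,k}/T)\,e^{i(\omega-\omega')t_{j,k}},$$
$$\mathcal M(Z)=\exp\big(-b(1-Z)^{-\alpha'}\big)=\sum_{k\ge0}m_kZ^k,\qquad b=\frac{\rho\theta|\omega|^{\alpha-\alpha'}(\kappa h_j)^{\alpha'}}{\cos(\pi\alpha'/2)}.$$
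Note that $|\mathcal M|\le1$ on the closed unit disc. Define $u^\omega$ by
$$\hat u^\omega=\frac{\Gamma}{\Gamma(\omega)},\qquad \Gamma(\omega')=\frac{1-e^{-i\omega'\ell}}{i\omega'}\,\Sigma(\omega')\,\mathcal M(e^{-i\omega'h_j}).$$
It is a sum of pulses of length $\ell$ starting at the points $t_{j,k}+k'h_j$, so its jumps lie in $\mathcal S$. In what follows $\omega'\in\Lambda$ and $x=|\omega'/\omega|$, and constants are independent of $\omega$ and $\omega'$.

*Step 1: the factor $\Sigma$.* Let $x\ge x_0$ and write $\nu_\omega-\nu_{\omega'}=\pi n$. Then
$$e^{i(\omega-\omega')t_{j,k}}=(-1)^ne^{2\pi ink/L_j}e^{-i(\delta_\omega-\delta_{\omega'})t_{j,k}},\qquad |\delta_\omega-\delta_{\omega'}|\le\pi/h_j .$$
Apply Poisson summation in each residue class of $k$ modulo $L_j$. Since $T/h_j\ge|\omega|^{\alpha}$ and $\hat\chi$ decreases rapidly,
$$\Sigma(\omega')=(-1)^n\,\mathbf 1_{\{L_j\mid n\}}\;\hat\chi\big(T(\delta_\omega-\delta_{\omega'})\big)+O(|\omega|^{-2}).$$
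If $n\neq0$ and $L_j\mid n$, then (6) gives $T|\delta_\omega-\delta_{\omega'}|\ge cTL_j/\omega^2\ge c|\omega|^{\alpha/3}$. Therefore
$$\Sigma(\omega)=1+o(1),\qquad |\Sigma(\omega')|\le C|\omega|^{-2}\quad(x\ge x_0,\ \omega'\ne\omega).$$
Since $\chi\ge0$, we also have $|\Sigma|\le\Sigma(\omega)\le2$ everywhere.

*Step 2: the first bound in (18).* For small real $\vartheta\neq0$,
$$\operatorname{Re}(1-e^{i\vartheta})^{-\alpha'}=|\vartheta|^{-\alpha'}\cos(\pi\alpha'/2)\big(1+c_0|\vartheta|+O(\vartheta^2)\big),$$
with $c_0>0$ depending only on $\alpha'$. Since $4\mid h_j$, we have $e^{-i\omega'h_j}=e^{i\vartheta}$ with $\vartheta=h_j\delta_{\omega'}$. For $x\ge x_0$, formula (6) then gives
$$\log|\mathcal M(e^{-i\omega'h_j})|=-\rho\theta|\omega|^\alpha\big(x^{\alpha'}+\varepsilon x^{\alpha'-1}\big)+O(1),\qquad \varepsilon=\frac{c_0\kappa h_j}{|\omega|}=O(|\omega|^{-\alpha/2}).$$
In particular $|\Gamma(\omega)|^{-1}\le e^{\theta_1\rho|\omega|^\alpha}$.

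Divide the sum in (18) by $e^{\rho|\omega|^\alpha}$. There are $O(|\omega|)$ terms with $x<x_0$. They contribute $o(1)$, because $|\Gamma|\le C$ and $\theta_1+x_0^\alpha<1$. Every other term is at most $C|\omega|^{-2}\exp(\rho|\omega|^\alpha g(x))$, where
$$g(x)=x^\alpha-1-\theta(x^{\alpha'}-1)-\theta\varepsilon(x^{\alpha'-1}-1).$$
There is a fixed $x_1>1$ such that $g(x)\le-x^\alpha$ for $x\ge x_1$, so those terms contribute $O(|\omega|^{-2})$. On $[x_0,x_1]$, strict concavity of $s\mapsto s^\theta$ gives
$$g(x)\le-c(x-1)^2+C\varepsilon|x-1|\le C|\omega|^{-\alpha}.$$
These $O(|\omega|)$ terms contribute $O(|\omega|^{-1})$. The first bound follows.

*Step 3: the second bound in (18).* Choose a small $\varepsilon_1>0$ with $\alpha'(\pi/2+\varepsilon_1)<\pi/2$. Compute $m_k$ by Cauchy's formula on the boundary of
$$\{|Z|<1+\varepsilon_1,\ |\arg(1-Z)|<\pi/2+\varepsilon_1\}.$$
On this contour, $\log|\mathcal M|\le-cb|1-Z|^{-\alpha'}$ and $\log|Z|\ge c|1-Z|$. Write $|1-Z|=h_j/s$. Then
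$$b|1-Z|^{-\alpha'}\asymp|\omega|^\alpha(s/|\omega|)^{\alpha'}\ge s^\alpha-|\omega|^\alpha,\qquad s^\alpha+kh_j/s\ge(kh_j)^\gamma .$$
Hence $|m_k|\le C\exp\big(c|\omega|^\alpha-c(kh_j)^\gamma\big)$ for every sufficiently small $c>0$. The weights in $\Sigma$ have total mass at most $2$ and are located in $[0,T]$, where $T^\gamma=|\omega|^\alpha$. Thus
$$|u^\omega(t)|\le Ce^{(\theta_1\rho+2c)|\omega|^\alpha}e^{-ct^\gamma}.$$
It remains to take $2c\le(1-\theta_1)\rho$. $\square$

With these lemmas, we can prove the three theorems.

**Proof of Theorem 1.** With the functions of Lemma 3.6, define
$$U_1=-\operatorname{Re}\sum_{\omega\in\Lambda}y_\omega(0)\,u_\omega,\qquad U_2=0 .\tag{19}$$
For $X_0\in G^1$, the series converges absolutely and its sum is $O(e^{-\Omega_1(t)})$. Lemma 3.2(ii) then gives (ii).

For (i), let $d$ be a finitely supported sequence and $u=\sum d_\omega u_\omega$. Let $y$ solve $\dot y_\omega=i\omega y_\omega+u$ with $y(0)=-d$. We claim that
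$$\|u\|_{L^2(0,\infty)}+\sup_t\|y(t)\|\le C\|d\|.\tag{20}$$
Any fixed finite set of frequencies satisfies this estimate, by the proof of Lemma 3.2. So we may assume that $d$ is supported on large frequencies. Then (16) gives $u=[v_*,P]$, where $P=\sum g_kz^k$ and
$$\frac{P}{\xi+i}=\sum_\omega d'_\omega\,\Phi_\omega(\xi)M(\xi-\xi_\omega),\qquad |d'_\omega|\le C|d_\omega| .$$
By (15), the separation of $\Xi$ and the Cauchy–Schwarz inequality,
$$\sum_k|g_k|^2=\frac1\pi\int_{\mathbb R}\Big|\frac P{\xi+i}\Big|^2d\xi\le C\|d\|^2 .$$
This bounds $\|u\|_{L^2(0,\infty)}$.

Let $\mathcal K$ be the space of entire functions that are square integrable on $\mathbb R$ and $O(e^{a\xi^-})$ on $\mathbb C$. By the Paley–Wiener theorem, its elements have the form $\int_0^ae^{i\xi s}f(s)ds$ with $f\in L^2$. The function $Q=P/(\xi+i)$ belongs to $\mathcal K$. Replacing $P$ by $(P-g_0)/z$ replaces $Q$ by
$$\frac{(\xi+i)Q(\xi)-2iQ(i)}{i-\xi},$$
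which again belongs to $\mathcal K$. Hence the tails $P^{[k]}=\sum_lg_{k+l}z^l$ satisfy $P^{[k]}/(\xi+i)\in\mathcal K$.

Now $y_\omega(kh)=-\hat v_*(\omega)P^{[k]}(z_\omega)$. The factor $\hat v_*(\omega)$ vanishes at resonant frequencies and is $O(1/|\xi_\omega+i|)$ at the others. Ingham's theorem on $\Xi$ gives
$$\|y(kh)\|^2\le C\sum_{l\ge k}|g_l|^2\le C\|d\|^2 .$$
Ingham's theorem on $\Lambda$ covers the intermediate times, and (20) follows.

Thus (19) extends to a bounded linear map from $\mathcal H$ to $L^2(0,\infty)$. Its values have jumps only in $\mathcal S_0$, and $E(t)\le CE(0)$. Since $E(t)\to0$ on the dense subspace $G^1$, the same holds on $\mathcal H$. $\square$

**Proof of Theorem 2.** Suppose that (5) fails for every $m$. For large $t$, the function $s\mapsto\Omega(e^s)$ has a supporting line on $[0,\infty)$ at $s=\log t$, whose slope $n$ is large. Taking $m+2=\lfloor n\rfloor$ gives $A_m\le t^ne^{-\Omega(t)}$. Hence
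$$\sup_m\,t^m/A_m\ge t^{-3}e^{\Omega(t)} .$$
Since $I(\Omega)=\infty$, the bounds $B_m=C^{m+1}A_m$ in (12) satisfy the divergence condition of the Salinas–Korenblum theorem.

Take $\psi\in L^2(0,1)$, arbitrary in case (a) and of mean zero in case (b). Put $f_j(z)=\int_0^1P_j(z)\psi\,ds$. By Lemma 3.3, $f_1+Rf_2$ and all its derivatives vanish at $-i$. The Salinas–Korenblum theorem shows that it vanishes in a small disc internally tangent at $-i$. Lemma 3.4 gives $f_1=f_2=0$, that is,
$$\int_0^1U_j(k+s)\psi(s)\,ds=0,\qquad j=1,2,\quad k\ge0 .$$
In case (a), it follows that $U=0$, and so $X_0=0$. In case (b), $U$ is constant on every interval $(k,k+1)$. Both conclusions contradict the assumptions, which proves (5).

For the converse, put $\|d\|_*=\|(\omega d_\omega)\|_{\ell^2(\Lambda)}$ and fix a large $T\in4\mathbb N$. By Ingham's theorem on $\Lambda\cup\{0\}$, we can solve $\widehat{v'}(\omega)=i\omega d_\omega$, $\widehat{v'}(0)=0$. This gives $v\in H_0^1(0,T)$, linear in $d$, with $\hat v=d$ on $\Lambda$ and $\|v'\|\le C\|d\|_*$.

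Let $B\ge1$. Let $v_k$ be obtained by averaging $v$ over
$$n_k=\lceil B(k+1)^3e^{\Omega(kT)}\rceil$$
equal subintervals of $(0,T)$, and put $v_{-1}=0$. Then $\|v_k-v_{k-1}\|\le C\|d\|_*/n_{k-1}$ for $k\ge1$. Define
$$u=\sum_{k\ge0}(v_k-v_{k-1})(\cdot-kT).$$
Since $e^{-i\omega kT}=e^{i\delta_\omega kT}$, we have $|\omega|\,|e^{-i\omega kT}-1|\le Ck$ on $\Lambda$. Therefore
$$\|\hat u-d\|_*\le C\sum_{k\ge1}k\,\|v_k-v_{k-1}\|\le CB^{-1}\|d\|_* .$$
For large $B$, the map $d\mapsto\hat u|_\Lambda$ is thus invertible. If $X_0\in D(\mathcal A)$, we can choose $d$ so that $\hat u=-y(0)$ on $\Lambda$. Lemma 3.2(ii) applies, and
$$N(t)\le C\sum_{k\le t/T}n_k\le C(1+t)^4e^{\Omega(t)}.\qquad\square$$

**Proof of Theorem 3.** Assume (i) and put $\alpha=1/\sigma$. For some $\rho>0$, the sequence $y(0)$ belongs to the Banach space with norm $\sum|d_\omega|e^{\rho|\omega|^\alpha}$. For large $\omega$, take $u^\omega$ from Lemma 3.7. For the finitely many other frequencies, take $u^\omega=u_\omega$ from Lemma 3.6 with $\Omega=t^\gamma$; this is possible because $\gamma<1/2$.

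By (18), the map $d\mapsto\sum d_\omega\hat u^\omega|_\Lambda$ differs from the identity by at most $1/2$ in operator norm. So there is $d$ such that $u=\sum d_\omega u^\omega$ satisfies $\hat u=-y(0)$ on $\Lambda$. This function has its jumps in $\mathcal S$ and is $O(e^{-ct^\gamma})$. Lemma 3.2(ii) gives (ii).

Statement (ii) implies (iii) by Lemma 3.2(iii).

Finally, assume (iii). Then (5) fails for every $m$, so Lemma 3.3(ii) gives $F^{(m)}(-i)=0$ for all $m$. For $\Omega=ct^\gamma$ we have $A_m\le C^{m+1}(m!)^{1+\sigma}$. Taylor's formula, (12) and (13) yield
$$|y_\omega(0)|\le\|F(e^{-i\omega})\|\le C^{m+1}(m!)^\sigma|\omega|^{-m}$$
for all $m$ and all large $\omega\in\Lambda_+$. The symmetry in (10) gives the same bound on $\Lambda_-$. Hence $X_0\in G^\sigma$. $\square$

## 4. Examples

Since the results concern arbitrarily long times, we illustrate them analytically.

**Example 1.** Let $X_0$ be the first vibration mode.

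- The rates $t^{0.49}$ and $\sqrt t/\log^2t$ are attainable with any dwell time, using the moment alone.
- The rate $\sqrt t/\log t$ is not attainable with any dwell time, even using both actuators. It takes $\exp\big((1+o(1))\sqrt t/\log t\big)$ updates.
- The exponential rate $ct$ takes $e^{(c+o(1))t}$ updates, however small $c>0$ is.

**Example 2.** Wang et al. (2026) use the laws $U_1=-K_1w_{xt}(1,t_k)$ and $U_2=-K_2w_t(1,t_k)$ on $[t_k,t_{k+1})$, with $K_1,K_2>0$. Between events, their rule keeps the errors $e_1=w_{xt}(1,t)+U_1/K_1$ and $e_2=w_t(1,t)+U_2/K_2$ within the bound
$$\max\{e_1^2,e_2^2\}\le\beta E(t)+\beta_0E(0)e^{-2\theta t},$$
where $\beta,\beta_0,\theta$ are design parameters. Consider any Zeno-free solution with $E(t)\le Ce^{-2ct}$, where $0<c\le\theta$.

On each holding interval, $w$ is a static deflection plus a free solution. Its boundary velocities are therefore square integrable by Ingham's theorem, and
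$$E'=U_1w_{xt}(1,\cdot)+U_2w_t(1,\cdot)\le\sum_{j=1}^2\Big(\frac{K_j}2e_j^2-\frac{U_j^2}{2K_j}\Big).$$
Integration over $(t,t+1)$ gives (4) with $\Omega(t)=ct$.

By Theorem 2, if the initial state is smooth and nonzero, such a solution has at least $t^{-m}e^{ct}$ events up to time $t$, for some $m$ and all large $t$. The same holds for the state $(x-\sin x,\,1-\cos x)$ simulated in that paper, as soon as the control changes at one non-integer instant. In these cases the mechanism eventually uses more updates than any periodic sampler.

## 5. Conclusion

For nonzero analytic states of the Rayleigh beam, held boundary controls with a dwell time achieve exactly the rates with $\int_1^\infty\Omega(t)t^{-3/2}dt<\infty$. Past this threshold, no choice of triggering rule avoids about $e^{\Omega(t)}$ updates if the energy and the control are both to decay at that rate. Below it, the stretched-exponential rates available to a smooth state are determined by its Gevrey order. It remains open whether the attainable rates can be reached from sampled boundary measurements alone, and how much of them survives errors in the beam parameters.
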